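# A short proof of convergence for multirobot path-aware global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Voronoi Simultaneous Optimistic Optimization (VSOO), introduced by Sântejudean et al., steers a team of robots towards the global maxima of an unknown function. Its main guarantee is that, on a compact convex domain and under a reachability assumption, the samples become everywhere dense. We prove this theorem from one inequality and the pigeonhole principle. The same proof shows that $O(\varepsilon^{-n})$ steps give accuracy $\varepsilon$ in dimension $n$, for every objective. This improves the original rate for constant objectives, and replaces the contraction estimate and the two inductions behind it. The argument also gives $O(\log(1/\varepsilon))$ steps for sufficiently separated radial peaks, provided that there are at least as many exploitation robots as peaks and that they select cells jointly by value. With several exploitation robots this modifies VSOO, and we show that the unmodified rule can fail to achieve the logarithmic rate.

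*Keywords:* Multirobot systems, global optimization, farthest-point sampling, convergence analysis

## 1. Introduction

We study a team of mobile robots that looks for all global maxima of a function defined over its operating area. A robot can measure the function only where it stands, so reaching a new sampling location takes time. The VSOO algorithm of Sântejudean et al. (n.d.) divides the area into the Voronoi cells of the past samples. It sends some robots to refine large cells, and the others to refine cells with high values.

The main theorem of that paper, its Theorem 1, says that the samples eventually come arbitrarily close to every point, and hence to every maximizer. The original proof supposes that some ball is never entered, constructs infinitely many separated targets, and contradicts a sphere-packing bound. Rates are treated by a separate and much longer argument. It starts from a contraction estimate for cells, handled one dimension at a time (Theorem 2 there). Two inductions then lead to a rate for constant functions (Lemma 1 and Theorem 3), and repeated contraction leads to a rate for radial peaks (Theorem 4).

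### Literature review

VSOO derives from Simultaneous Optimistic Optimization (Munos, 2011). Its authors note that density can also be obtained from the divide-the-best theory of Sergeyev (1998).

The exploration rule is a delayed form of farthest-point sampling (Gonzalez, 1985). Pronzato and Zhigljavsky (2021) give a short analysis of the undelayed form, which combines an induction on the separation of the points with the pigeonhole principle. Related density results in optimization are due to Regis and Shoemaker (2005), Vazquez and Bect (2010), and Bouchet et al. (2024, Proposition 3). Closest to our count is Bull (2011), who bounds the number of evaluations with large posterior variance by counting first visits to the sets of a finite cover. Inserting the farthest vertex of a Voronoi cell, and counting insertions according to a local length scale, are standard in mesh refinement (Ruppert, 1995; Miller et al., 2013). We claim no novelty for these counting principles.

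### Proposed approach and contribution

We cover the domain by finitely many small sets and wait for a block of steps in which none of them receives its first sample. Every block samples a point whose distance from the earlier samples bounds the size of all cells at the end of the block. After such a quiet block, therefore, all cells are small.

This proves the main theorem in full, for the unmodified algorithm. The proof is direct, uses no infinite separated sequence or packing bound, and accounts for targets that have been assigned but not yet reached. It also gives a bound of optimal order on the number of steps, so no separate analysis is needed for constant functions. A cover that becomes finer near a maximizer handles radial peaks, under the selection rule and separation condition stated in Section 4.2.

Sections 2 and 3 recall the problem and the algorithm. Section 4 gives the proofs, followed by two examples concerning the original rate analysis. Section 5 concludes.

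## 2. Problem statement and preliminaries

Let $X\subset\mathbb R^n$ be compact and convex, with diameter $D>0$. The original paper takes $n\le3$, while we allow any $n\geq 1$. Let $X^*$ be the set of maximizers of $f:X\to\mathbb R$. Each of $p$ robots moves in discrete time according to $x_{k+1}=g(x_k,u_k)$, where $g:X\times U\to X$. We keep the original assumptions.

**Assumption 1.** ***Lipschitz continuity:*** *The function $f$ is Lipschitz with an unknown constant $M$.*

**Assumption 2.** ***Reachability:*** *For some $R>0$, a robot can move in one step to any point of $X$ at distance at most $R$ from its position.*

**Assumption 3.** ***Sampling and localization:*** *At each step, every robot knows its position and evaluates $f$ there.*

Let $S_k$ be the set of positions sampled at steps $0,\dots,k$, and put
$$d_k(x)=\min_{s\in S_k}\|x-s\|,\qquad r_k=\max_{x\in X}d_k(x).$$
The Voronoi cell with center $c\in S_k$ and its size are
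$$V_k(c)=\{x\in X:\|x-c\|=d_k(x)\},\qquad \delta_k(c)=\max_{x\in V_k(c)}\|x-c\|.$$
A point $y$ attaining the last maximum is a *far point* of the cell, and it satisfies $d_k(y)=\delta_k(c)$. The cells cover $X$, so $r_k$ is the largest cell size. Since $S_k$ grows with $k$, the cells shrink, and $d_k$, $\delta_k(c)$ and $r_k$ are nonincreasing.

## 3. VSOO algorithm

### 3.1. Cell selection

The value of a cell is the value of $f$ at its center. A cell is *dominated* if another has both strictly greater value and strictly greater size. A robot is *free* at step $0$ and whenever it has visited all its targets. It then chooses an undominated cell that no other robot is expanding. If it has no eligible cell, it stays in place and remains free.

There are $l_1\ge1$ exploration robots, or *explorers*, which take cells in decreasing order of size. The other $l_2=p-l_1$ robots, the *exploiters*, take cells in decreasing order of value. They skip centers closer than an exclusion distance $\sigma>0$ to a center currently selected. Robots of one type that are free together share out the top-ranked eligible cells.

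A largest cell cannot be dominated, and it comes first in the explorers' order. Hence:

**(A)** *At any step at which an explorer is free, a largest cell is either chosen or already being expanded.*

### 3.2. Cell expansion

A robot that chooses $V_j(c)$ at step $j$ fixes at most $2n$ targets. These are the ends of $n$ orthogonal chords of the cell through $c$, and one of them is a far point. The robot visits them all, each time applying the control that brings it closest to its current target.

By convexity and Assumption 2, each move either reaches that target or reduces the distance to it by at least $R$. Thus one target takes at most $\overline N=\lceil D/R\rceil$ steps. With $L=2n\overline N$, we obtain:

**(B)** *If a robot chooses $V_j(c)$ at step $j$, then by step $j+L$ it has sampled a far point of $V_j(c)$ and become free again.*

## 4. Convergence analysis

### 4.1. Asymptotic convergence

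**Lemma 1.** *For every $t\ge0$ there is a point $y\in S_{t+3L}$ with $r_{t+3L}\le d_t(y)$.*

*Proof.* By (B), an explorer is free at some step $k\in[t+L,t+2L]$. By (A) and (B), the center $c$ of a largest cell at step $k$ was chosen at a step $j\in[t,k]$. A far point $y$ of $V_j(c)$ is sampled by step $t+3L$, and
$$r_{t+3L}\le r_k=\delta_k(c)\le\delta_j(c)=d_j(y)\le d_t(y).\qquad\square$$

Given a finite family of sets, call a block of steps $(t,t+3L]$ *quiet* if none of the sets receives its first sample during it.

**Theorem 1.** ***Everywhere-dense and global convergence:*** *For every $\varepsilon>0$ and all sufficiently large $k$, every point of $X$, and in particular every global maximizer, is at distance less than $\varepsilon$ from $S_k$. If $m$ sets of diameter less than $\varepsilon$ cover $X$, then $k\ge3Lm$ suffices.*

*Proof.* Such a finite cover exists because $X$ is compact. One of its sets is sampled at step $0$, so one of the first $m$ consecutive blocks, say $(t,t+3L]$, is quiet. The point $y$ of Lemma 1 therefore shares a set with a point of $S_t$, and $r_{3Lm}\le r_{t+3L}\le d_t(y)<\varepsilon$. $\square$

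This completes the proof of the main theorem.

**Remark 1.** *The proof uses only (A) and (B). It does not depend on $f$, on $\sigma$, or on which cells the exploiters choose. Assumption 1 converts the conclusion into a bound on values: $\max_X f-\max_{S_k}f\le Mr_k$.*

### 4.2. Convergence rates

**Corollary 1.** ***Rate for every objective:*** *We have $r_k<\varepsilon$ whenever*
$$k\ge 6n\overline N\left(1+\frac{\sqrt n\,D}{\varepsilon}\right)^{n}.\tag{1}$$

*Proof.* Enclose $X$ in a cube of side $D$, and divide each side into $\lfloor\sqrt nD/\varepsilon\rfloor+1$ equal parts. The resulting cubes have diameter less than $\varepsilon$, so Theorem 1 applies. $\square$

**Remark 2.** *For constant $f$ and sufficiently small $\sigma$, Theorem 3 of the original paper states the rate $O(\varepsilon^{-\alpha}/p)$ as $\varepsilon\to0$. Here $\alpha=\log\mathcal K/\log(1/\gamma)$, $\mathcal K=1+\overline N+2n$, and*
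$$\gamma=\tfrac12,\qquad \sqrt{2-\sqrt2},\qquad \sqrt{2-2/\sqrt3}\qquad\text{for } n=1,2,3.\tag{2}$$
*In each case $\mathcal K\gamma^n\ge(2n+2)\gamma^n>1$, so $\alpha>n$. For any fixed $p$, the bound (1) is therefore smaller than $\varepsilon^{-\alpha}/p$ once $\varepsilon$ is small, and that theorem follows. If $X$ has positive volume, the exponent $n$ is optimal for fixed $p$, because $p(k+1)$ balls of radius $\varepsilon$ must cover $X$.*

We turn to radial peaks. The original argument relies on the exploiters repeatedly choosing the best sample near each peak. Section 4.3 shows that domination can prevent this, so we specify a rule that ensures it.

Under *joint selection*, the exploiters wait until all of them are free. They scan all cells, dominated or not, in decreasing order of value. They keep a cell if its center is at least $\sigma$ from the centers kept so far, and stop after keeping $l_2$ cells. Each kept cell that is not already being expanded is given to one exploiter. The remaining exploiters may expand other cells or wait. By (B), successive selections are at most $L$ steps apart.

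For $l_2=1$, the original algorithm already obeys this rule, because a cell of highest value is undominated. Here exclusion zones are understood to belong to exploiters only, as in the original proof of Theorem 4.

**Theorem 2.** ***Rate for radial peaks under joint selection:*** *Suppose that $f$ has at most $l_2$ global maximizers, at pairwise distances greater than $\sigma$. Suppose that near each $a\in X^*$, $f(x)$ is a strictly decreasing function of $\|x-a\|$. Under joint selection there is a step $k_0$ such that, for all $0<\varepsilon\le D$ and $a\in X^*$, we have $d_k(a)<\varepsilon$ whenever*
$$k\ge k_0+3L\left(1+b^n\left(1+\log_2\frac D\varepsilon\right)\right),\qquad b=\lfloor8\sqrt n\rfloor+1.$$

*Proof.* We first show that the cells containing the maximizers are selected. Take open balls $B_a$ centered at the maximizers, so small that the radial condition holds in each, their diameters are less than $\sigma$, and their mutual distances exceed $\sigma$. By compactness, $f\le\lambda$ outside these balls for some $\lambda<\max f$. By Theorem 1 and Remark 1, each ball contains a sample of value greater than $\lambda$ from some step $k_0$ on.

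At a selection step $k\ge k_0$, let $c$ be the first sample of $B_a$ in the scan. All samples scanned before $c$ lie in the other balls, and at most one per ball has been kept. So fewer than $l_2$ have been kept, none of them excludes $c$, and $c$ is kept. By the radial condition, $c$ is a nearest sample to $a$. Thus $a\in V_k(c)$.

Now fix $a$. For every integer $i\ge0$ with $2^i\varepsilon\le D$, divide the cube with center $a$ and side $2^{i+3}\varepsilon$ into $b^n$ equal cubes. These cubes of *level* $i$ have diameter less than $2^i\varepsilon$. Over all levels there are $m\le b^n(1+\log_2(D/\varepsilon))$ cubes. Among the first $m+1$ consecutive blocks after $k_0$, some block $(t,t+3L]$ is quiet for this family.

There is a selection at some step $k\in[t+L,t+2L]$. As in Lemma 1, the center $c$ found above was chosen at a step $j\in[t,k]$, and a far point $y$ of $V_j(c)$ lies in $S_{t+3L}$. Put $\delta=\delta_j(c)\le D$. Since $a\in V_k(c)\subset V_j(c)$,
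$$d_{t+3L}(a)\le\delta\le d_t(y),\qquad\|y-a\|\le2\delta.$$
If $\delta\ge\varepsilon$, choose $i$ with $2^i\varepsilon\le\delta<2^{i+1}\varepsilon$. Then $y$ lies in a cube of level $i$. The block is quiet, so this cube meets $S_t$, and $d_t(y)<2^i\varepsilon\le\delta$, which is impossible. Hence $d_{t+3L}(a)\le\delta<\varepsilon$. $\square$

### 4.3. Two limitations of the original rate analysis

The first example shows that the original Theorem 4 does not hold when robots may choose only undominated cells. Some change to that rule is therefore necessary in Theorem 2.

**Proposition 1.** ***Domination can destroy the logarithmic rate:*** *Let $X=U=[0,1]$, $g(x,u)=u$, $l_1=1$, $l_2=2$ and $\sigma=1/10$. Let the robots start at $0,\frac12,1$, and take*
$$f(x)=\max\left\{-\left|x-\tfrac13\right|,\ -\left(x-\tfrac12\right)^2\right\}.$$
*For $\varepsilon=2^{-h}/3$ with $h$ a large integer, the algorithm of Section 3 needs at least $1/(18\sqrt\varepsilon)$ steps to sample at distance less than $\varepsilon$ from the maximizer $\frac13$.*

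*Proof.* Call an interval between consecutive samples a *gap*. Every target is reached in one step, and is either the midpoint of a gap or an endpoint of $X$. So all gaps are dyadic intervals, produced by bisection.

Let $I_h$ be the dyadic interval of length $2^{-h}=3\varepsilon$ containing $\frac13$. The binary digits of $\frac13$ alternate, so the endpoints of $I_h$ are the midpoints of $I_{h-1}$ and $I_{h-2}$. They lie at distances $\varepsilon$ and $2\varepsilon$ from $\frac13$. To get closer than $\varepsilon$, a robot must bisect $I_h$. It must therefore choose the cell of an endpoint $c$ of $I_h$ at some step $k$ at which $I_h$ is a gap, and the new sample arrives no earlier than step $k+1$.

Each gap adjacent to $c$ lies in one half of $I_{h-2}$, so $\delta_k(c)\le3\varepsilon$. For large $h$ we also have $f(c)\le-\varepsilon$. Every sample in $J=[\frac12,\frac12+\sqrt\varepsilon)$ has value greater than $-\varepsilon$. As the cell of $c$ is undominated, each such sample has a cell of size at most $3\varepsilon$, and the gap to its right has length at most $6\varepsilon$. Since $\frac12$ is a sample, these gaps cover $J$. Therefore
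$$3(k+1)\ge|S_k|\ge\frac{\sqrt\varepsilon}{6\varepsilon}.\qquad\square$$

The second example explains why we avoid contraction estimates.

**Remark 3.** *The proof of Theorem 2 in the original paper asserts that adding just the $2n$ targets of a cell of size $\delta$ brings all its points within $\gamma\delta$ of a sample, with $\gamma$ as in (2). This fails in the plane. Let $X$ be the triangle with vertices $(-\eta,-\eta)$, $(10,0)$ and $(1,9)$, with $\eta>0$ small, and let the origin be the only sample. Its cell has size $10$ and far point $(10,0)$. The other three targets lie on the coordinate axes and tend to the origin as $\eta\to0$. The distance from $(1,9)$ to the enlarged sample set thus tends to $\sqrt{82}>9$, whereas $10\gamma<7.66$.*

## 5. Conclusion

The everywhere-dense convergence of VSOO, together with an $O(\varepsilon^{-n})$ bound for every objective, follows from the existence of one quiet block. The only geometric fact needed about an expansion is that it samples a far point. The same argument gives a logarithmic rate under joint selection, for at most $l_2$ radial peaks more than $\sigma$ apart. Our bounds do not improve with the number of explorers, and we leave open how much additional explorers can be guaranteed to help.

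## References

Bouchet, P.-Y., Audet, C., Bourdin, L., 2024. Convergence towards a local minimum by direct search methods with a covering step. arXiv:2401.07097.

Bull, A. D., 2011. Convergence rates of efficient global optimization algorithms. Journal of Machine Learning Research 12, 2879–2904.

Gonzalez, T. F., 1985. Clustering to minimize the maximum intercluster distance. Theoretical Computer Science 38, 293–306.

Miller, G. L., Sheehy, D. R., Velingker, A., 2013. A fast algorithm for well-spaced points and approximate Delaunay graphs. arXiv:1304.0524.

Munos, R., 2011. Optimistic optimization of a deterministic function without the knowledge of its smoothness. Advances in Neural Information Processing Systems 24.

Pronzato, L., Zhigljavsky, A., 2021. Quasi-uniform designs with optimal and near-optimal uniformity constant. arXiv:2112.10401.

Regis, R. G., Shoemaker, C. A., 2005. Constrained global optimization of expensive black box functions using radial basis functions. Journal of Global Optimization 31, 153–171.

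Ruppert, J., 1995. A Delaunay refinement algorithm for quality 2-dimensional mesh generation. Journal of Algorithms 18 (3), 548–585.

Sântejudean, T., Ceapă, M., Herzal, R., Pop, E., Varma, V. S., Morărescu, I.-C., Buşoniu, L., n.d. Multirobot path-aware global optimization. Manuscript.

Sergeyev, Y. D., 1998. On convergence of "divide the best" global optimization algorithms. Optimization 44 (3), 303–325.

Vazquez, E., Bect, J., 2010. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. Journal of Statistical Planning and Inference 140 (11), 3088–3095.
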